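# Partial Wasserstein Covering Beyond $1-1/e$

Claude

*Autonomous unpublished manuscript*

## Abstract

*Partial Wasserstein covering* (PWC) adds at most $K$ points to a development dataset so that it covers an application dataset as well as possible. Kawano, Koide, and Otaki proved that its objective is monotone submodular, which gives the approximation ratio $1-1/e$. We strengthen both the structure and the ratio. Write the ratio of the two dataset sizes as $p/q$ in lowest terms. We show that the objective is proportional to the logarithm of the order of a sum of abelian groups, each with $p$ generators. For every function of this form, we obtain the ratio $1-1/e+\Omega((p\ln p)^{-2/3})$ in polynomial time for fixed $p$, using only function evaluations. In contrast, we prove that the worst-case ratio of the greedy algorithm for PWC is exactly $1-(1-1/p)^p=1-1/e+\Theta(1/p)$. Finally, PWC is solvable exactly in polynomial time for $p\le2$ and is NP-hard for every $p\ge3$.

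## 1 Introduction

Data collected during development often underrepresent patterns that are common in an application. Kawano, Koide, and Otaki [1] proposed PWC to find such patterns. It selects the points whose addition most reduces the partial Wasserstein divergence between the two datasets. Their main theorem states that this reduction is monotone submodular, so the greedy algorithm achieves $1-1/e$ [2]. Other transport-based selection methods, including recent ones, have the same guarantee [3, 4, 5].

We ask whether the objective has structure beyond submodularity, and how much an algorithm can gain from it. A fixed constant gain on all instances is NP-hard to obtain (Proposition 1), so the answer must involve a parameter. For coverage by sets of size at most $p$, the greedy algorithm is known to gain $\Omega(1/p)$ [6]. However, the PWC objective is not a coverage function, because one new point can reroute mass through the whole development dataset.

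In this paper, we handle this rerouting algebraically. Our parameter depends only on the dataset sizes:
$$p=N_{\rm app}/\gcd(N_{\rm app},N_{\rm dev}).$$
We make the following contributions.

- We represent the objective by subgroups with $p$ generators each (Theorem 1). Submodularity is an immediate consequence.
- Our main result is an algorithm with ratio $1-1/e+\Omega((p\ln p)^{-2/3})$ for every function with such a representation (Theorem 2). The algorithm does not need to know the representation.
- We determine the exact greedy ratio for PWC (Theorem 3). The gain in Theorem 2 exceeds the greedy gain by a factor $p^{1/3-o(1)}$.
- We identify the size ratios for which PWC is tractable (Proposition 1). They include those of all the MNIST, driving-scene, and algorithm-comparison experiments in [1].

Section 2 collects the definitions and standard tools. Section 3 gives the results and their proofs. Section 4 discusses earlier work, and Sect. 5 concludes.

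## 2 Preliminaries

**Notations.** We write $S+j=S\cup\{j\}$, $S-j=S\setminus\{j\}$, and $f(A\mid B)=f(A\cup B)-f(B)$. Index sets carry an arbitrary fixed order. For a matrix $\mathbf A$, let $\mathbf A(I,J)=\sum_{i\in I,j\in J}A_{ij}$, and let $\|\mathbf A\|_k$ be the $\ell_k$-norm of its singular values. These norms satisfy Hölder's inequality. The Euclidean norm of a vector is $\|\cdot\|$. The binary relative entropy $d(a\|b)$ satisfies $d(a\|b)\ge2(a-b)^2$.

**Partial Wasserstein divergence.** For points $\mathbf x^{(i)}$ with masses $a_i$ and points $\mathbf y^{(j)}$ with masses $b_j$, the divergence $\mathcal{PW}^2$ is the minimum of $\sum_{ij}\Pi_{ij}\|\mathbf x^{(i)}-\mathbf y^{(j)}\|^2$ over $\Pi\ge0$ with $\sum_j\Pi_{ij}=a_i$ and $\sum_i\Pi_{ij}\le b_j$.

**Random subsets.** The set $X_t$ keeps each element of $X$ independently with probability $t$, and $\mathbb E_t$ averages over this choice only. Every set function $h$ satisfies
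$$t\,\frac{d}{dt}\mathbb E_t h(X_t)=\mathbb E_t\sum_{j\in X_t}\bigl(h(X_t)-h(X_t-j)\bigr).\tag{1}$$

**Abelian groups.** We work with finite abelian groups whose orders are powers of one prime. For a fixed $\kappa>0$, put $\ell(A)=\kappa\ln|A|$ and
$$\ell(A\mid B)=\ell(A+B)-\ell(B)=\ell(A)-\ell(A\cap B).$$
This quantity is nondecreasing in $A$ and nonincreasing in $B$. We use three standard facts.

- *Chain rule:* $\ell(A+A'\mid B)=\ell(A\mid B)+\ell(A'\mid A+B)$.
- *Modular law:* if $C\subseteq A$, then $A\cap(B+C)=(A\cap B)+C$.
- *Basis property:* if $A$ is generated by $p$ elements, then any sum of subgroups of $A$ equals the sum of at most $p$ of them. Indeed, every subgroup of $A$ is generated by $p$ elements, so by Burnside's basis theorem each of its generating sets contains a generating subset of size at most $p$.

## 3 Partial Wasserstein covering beyond submodularity

### 3.1 Formulation

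We use the formulation of [1]. The datasets $\mathcal D_{\rm app}$, $\mathcal D_{\rm dev}$, and $\mathcal D_{\rm cand}$ are indexed families of rational points, of sizes $N_{\rm app}\ge N_{\rm dev}$ and $N$. Application points have mass $1/N_{\rm app}$, and all other points have mass $1/N_{\rm dev}$. Given $K\le N$, PWC maximizes
$$\phi(S)=\mathcal{PW}^2(\mathcal D_{\rm app},\mathcal D_{\rm dev})-\mathcal{PW}^2(\mathcal D_{\rm app},S\cup\mathcal D_{\rm dev})$$
over $S\subseteq\mathcal D_{\rm cand}$ with $|S|\le K$. We denote the maximum by $\mathrm{OPT}$.

Let $N_{\rm app}/N_{\rm dev}=p/q$ in lowest terms, and let $D=qN_{\rm app}=pN_{\rm dev}$. Split each application point into $q$ *units* and every other point into $p$ *slots*. By integrality of the transportation polytope, $D\cdot\mathcal{PW}^2(\mathcal D_{\rm app},S\cup\mathcal D_{\rm dev})$ is the minimum cost of matching all $D$ units to distinct slots of $S\cup\mathcal D_{\rm dev}$.

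### 3.2 Group representation of the objective

A set function $f$ is **$p$-generated** if there are subgroups $G_j$ of an abelian group of prime-power order, each generated by $p$ elements, such that
$$f(S)=\ell(G_S),\qquad G_S=\sum_{j\in S}G_j.$$
Such a function is monotone submodular, since $f(j\mid S)=\ell(G_j\mid G_S)$. Positive multiples of $f$ are also $p$-generated. So is each contraction $f(\cdot\mid B)$, by taking the quotient by $G_B$.

**Theorem 1.** *The PWC objective $\phi$ is $p$-generated.*

**Proof of Theorem 1.** Scale the costs $C_{ue}$ between units $u$ and slots $e$ to integers. Give slot $e$ the column $(\zeta_{ue}r^{C_{ue}})_u\in\mathbb Z^D$, where the integers $\zeta_{ue}$ and the prime $r$ are chosen below.

For a set $E$ of $D$ slots, let $c(E)$ be the minimum cost of matching the units onto $E$. As a polynomial in $r$, the determinant of the columns of $E$ has lowest term $P_E(\zeta)r^{c(E)}$. Here $P_E$ is a nonzero polynomial, because distinct matchings give distinct monomials. Choose $\zeta$ so that every $P_E(\zeta)$ is nonzero, and then choose a prime $r$ dividing none of these values.

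Let $\Lambda_S$ be the lattice spanned by the columns of $S\cup\mathcal D_{\rm dev}$. Its index in $\mathbb Z^D$ is the greatest common divisor of the maximal minors. Hence the exponent of $r$ in this index is the minimum matching cost for $S$.

Let $G_j$ be generated by the projections of the $p$ columns of candidate $j$ to the $r$-primary component of $\mathbb Z^D/\Lambda_\emptyset$. Then $G_S$ is the $r$-primary component of $\Lambda_S/\Lambda_\emptyset$, and so $|G_S|=r^{D\phi(S)}$. ∎

The objective need not be a weighted coverage function. With two application points and three candidates at $0$, and two development points at $1$, we get $\phi(S)=\frac12\min\{|S|,2\}$. This function is additive on pairs but not on triples, which is impossible for coverage.

### 3.3 Algorithm

We first treat a normalized problem, to which Sect. 3.4 reduces the general one. Let $\eta>0$ be a small absolute constant, let $p$ be large, and put
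$$s=\tfrac1{20},\qquad T=\eta(p\ln p)^{-2/3},\qquad\delta=\eta T,\qquad\varepsilon=(\delta/N)^3.$$
A $p$-generated function $f$ on $N$ elements is *normalized* if $100\le K\le N$, every singleton has value at most $2$, and some $K$-element set $O$ has $f(O)\ge K$. A set $X$ is *successful* if
$$|X|\le K/2\quad\text{and}\quad f(X)\ge K\bigl(1-e^{-|X|/K}+\delta\bigr).$$
To *trim* a set with more than $K/2$ elements, we keep $\lfloor K/2\rfloor$ of them greedily. Trimming leaves smaller sets unchanged.

We allow several copies of a candidate, all with the same subgroup. Removing duplicates preserves success.

**Potential.** We use a potential of the type introduced by Filmus and Ward [9]:
$$g(X)=\int_0^1e^{st}\,\mathbb E_tf(X_t)\,\frac{dt}t-|X|.$$
For a set function $h$, write $\langle h\rangle(X)=\int_0^1e^{st}\mathbb E_th(X_t)\,dt$. The marginal values of $g$ are
$$H_j(X):=g(X+j)-g(X-j)=\int_0^1e^{st}\,\mathbb E_tf(j\mid X_t-j)\,dt-1\in[-1,2].$$
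They are nonincreasing in $X$. Define
$$\rho_j(X)=\frac1{1+e^{-H_j(X)/T}},\qquad\psi(h)=T\ln\frac{1+e^{h/T}}2=\frac h2+T\ln\cosh\frac h{2T}.$$
Direct calculation gives, for $a\in[0,1]$,
$$aH_j-T\,d(a\|\tfrac12)=\psi(H_j)-T\,d(a\|\rho_j).\tag{2}$$

**States and moves.** A state consists of a *pool* $P$ of copies and a distribution $\mu$ of subsets $X\subseteq P$. There are three moves, each with a score.

| Move | Effect | Score |
|---|---|---|
| Insert a fresh copy $i$ | Add $i$ to $P$, and to $X$ with probability $\rho_i(X)$ | $\mathbb E\psi(H_i)$ |
| Delete $j\in P$ | Remove $j$ from $P$ and $X$ | $-\mathbb E\psi(H_j)$ |
| Swap fresh copies $I$ for $J\subseteq P$, both of size at most $p^3$ | Replace $J$ by $I$ in $P$, and replace $X$ by $(X\setminus J)\cup I$ | $\mathbb E[g((X\setminus J)\cup I)-g(X)]-T\lvert I\rvert$ |

We store $\mu$ as the list of operations performed so far, and we sample from it by replaying the list with fresh randomness.

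> **Algorithm 1: local search at temperature $T$.**
> Start with $P=X=\emptyset$. Repeat for $R=\lceil220N^2/(T\varepsilon)^2\rceil$ rounds:
> 1. Estimate all scores within $\varepsilon/4$. If an estimate is at least $\varepsilon/2$, apply that move and start the next round.
> 2. Otherwise, draw and trim $\lceil10/\varepsilon\rceil$ samples. If one is successful, return it.
> 3. If $P\ne\emptyset$, append this operation to the list: pick $j\in P$ uniformly, and redraw whether $j\in X$, including it with probability $\rho_j(X)$.

A state is *stationary* if $|P|\le40N/T$, all scores are at most $\varepsilon$, and
$$\bigl|\mathbb E[h(X-j)(\mathbf 1_{j\in X}-\rho_j)]\bigr|\le\varepsilon\max|h|\qquad\text{for all }j\in P\text{ and all }h.\tag{3}$$

**Lemma 1.** *Algorithm 1 uses $(pN)^{O(p^3)}$ evaluations and operations. With probability at least $0.99$, it returns a successful set or executes Step 2 at a stationary state.*

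**Proof of Lemma 1.** Consider the free energy
$$\mathcal F(P,\mu)=\mathbb Eg(X)-T\,\mathrm{KL}(\mu\,\|\,\text{uniform on }2^P),$$
which is initially $0$.

We first bound it. Since $\mathbb E_tf(X_t)\le2\min\{t|X|,N\}\le2\sqrt{t|X|N}$, we have $g(X)\le4e^s\sqrt{N|X|}-|X|\le9N-|X|/2$. Comparison with the product measure of density $1/3$ gives $\mathrm{KL}\ge|P|\ln\frac43-\mathbb E|X|\ln2$. Therefore
$$\mathcal F\le9N-T|P|/4.\tag{4}$$
In particular, $|P|\le40N/T$ whenever $\mathcal F\ge-1$.

Let $\mu_{-j}$ be the law of $X-j$, and let $a_j=\Pr(j\in X\mid X-j)$. The chain rule for relative entropy and Eq. (2) give
$$\mathcal F(P,\mu)=\mathcal F(P-j,\mu_{-j})+\mathbb E\bigl[\psi(H_j)-T\,d(a_j\|\rho_j)\bigr].$$
Thus an insertion or deletion raises $\mathcal F$ by at least its score. The same holds for a swap, because forgetting $J$ does not increase KL, and adding $I$ increases it by $|I|\ln2$.

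Redrawing $j$ raises $\mathcal F$ by $T\,\mathbb Ed(a_j\|\rho_j)\ge0$. This is at least $2T\varepsilon^2$ if Eq. (3) fails for $j$. Since $\mathcal F$ is concave in $\mu$, Step 3 gains at least the average of these amounts.

So, if the estimates are accurate, every round that does not reach Step 2 at a stationary state gains at least $(T\varepsilon)^2/(20N)$. Then $R$ such rounds would gain $11N$, contradicting Eq. (4).

It remains to account for sampling. Each $H_j(X)$ is the mean of a bounded variable that we can sample. We can therefore toss a coin whose bias is within $\xi$ of $\rho_j(X)$ in time polynomial in $|X|$, $1/T$, and $1/\xi$. By the left side of Eq. (2), using this coin changes $\mathcal F$ by $O(\sqrt\xi)$ per round. Take $\xi$ to be a small multiple of $R^{-2}$. The total loss is then at most $1$, and the argument above is unaffected.

Replaying the list samples the resulting $\mu$ exactly. There are $(pN)^{O(p^3)}$ scores in total, and $\psi$ is $1$-Lipschitz. Hoeffding's inequality and a union bound give all the estimates within the stated time. ∎

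### 3.4 Approximation ratio

This section proves our main result.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Given $p\ge2$, $K$, and evaluation access to a $p$-generated function $\phi$ on $N$ elements, a randomized algorithm finds $S$ with $|S|\le K$ such that, with probability at least $0.9$,*
$$\phi(S)\ge\Bigl(1-\frac1e+\frac c{(p\ln p)^{2/3}}\Bigr)\mathrm{OPT}.$$
*It uses $(pN)^{O(p^3)}$ evaluations and operations. In particular, this ratio is achievable for PWC in polynomial time for every fixed $p$.*

The main step is to refute the following assumption for a normalized $f$.

> **(A)** The state $(P,\mu)$ is stationary, and a trimmed sample is successful with probability at most $\varepsilon$.

Below, $o(1)$ is bounded by a function of $\eta$ and $p$ alone that tends to $0$ as $\eta\to0$ and $p\to\infty$. Inequalities are claimed for small $\eta$ and large $p$.

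We regard $O$ as a set of fresh copies, and we call $i\in O$ a *row* and $j\in P$ a *column*. For $Y\subseteq P$, define
$$\sigma(Y)=f(Y)+\sum_{i\in O}f(i\mid Y)-K\ge0,\qquad Q_{ij}(Y)=f(i\mid Y-j)-f(i\mid Y)\ge0.$$
The definitions and Eq. (1), applied to $f(i\mid\cdot)$, give
$$\langle Q_{ij}\rangle(X)=H_i(X-j)-H_i(X),\qquad\sum_j\langle Q_{ij}\rangle(X)\le2e^s\le3.\tag{5}$$
Let $\bar{\mathbf Q}=(\mathbb E\langle Q_{ij}\rangle)_{ij}$. We will show that a truncation of this matrix has small $1$-norm and $4$-norm but large $2$-norm, contrary to Hölder's inequality. Four lemmas prepare these estimates.

**Lemma 2.** *Under (A), the following hold.*

1. *$|P|\le5K$ and $\mathbb E[f(X)-|X|/2]\ge K/1000$.*
2. *$\mathbb E\langle\sigma\rangle=o(TK)$.*
3. *All but $o(K)$ rows have $\mathbb EH_i\ge-T$, and all but $o(K)$ columns have $\mathbb E[\mathbf 1_{j\in X}H_j]\le T$.*
4. *$\sum_i\Pr(|H_i|>T)+\sum_j\Pr(\rho_j>3/4)=o(K)$.*

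**Proof of Lemma 2.** Fix $X$ and put $F(t)=\mathbb E_tf(X_t)$. Then
$$\sum_{j\in X}(H_j+1)=\int_0^1e^{st}F'\,dt,\qquad\sum_{i\in O}(H_i+1)=\int_0^1e^{st}(K-F)\,dt+\langle\sigma\rangle.$$
Subtracting $s$ times the second identity from the first gives
$$\Delta(X):=e^sf(X)-|X|-K(e^s-1-s)=\sum_{j\in X}H_j-s\sum_{i\in O}H_i+s\langle\sigma\rangle.\tag{6}$$
The insertion scores give
$$-\mathbb EH_i\ge2T\,\mathbb E\ln\cosh(H_i/2T)-2\varepsilon.\tag{7}$$
The deletion scores, Eq. (3) with $h=H_j$, and Eq. (2) with $a=\rho_j$ give
$$\mathbb E[\mathbf 1_{j\in X}H_j]\ge2T\,\mathbb E(\rho_j-\tfrac12)^2-3\varepsilon.\tag{8}$$
The errors total $2\varepsilon K+3\varepsilon|P|\le\delta$, so $\mathbb E\Delta\ge-\delta$.

Next, we bound $\Delta$ from above. Always $\Delta\le3N$. Say that $X$ *fails* if its trimmed version is not successful.

- If $X$ fails and $|X|\le K/2$, the tangent bound $1-e^{-u}\le1-e^{-s}+e^{-s}(u-s)$ gives $\Delta(X)\le e^s\delta K$.
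- If $X$ fails and $|X|>K/2$, then $f(X)<0.9|X|$. Otherwise trimming would retain value at least $0.9\lfloor K/2\rfloor\ge0.44K$, which is a success. Hence $\Delta(X)\le-|X|/20$.

Consequently,
$$-\delta\le\mathbb E\Delta\le3\delta K-\tfrac1{20}\,\mathbb E\bigl[|X|\,\mathbf 1_{X\text{ fails},\,|X|>K/2}\bigr].$$
In particular, $\mathbb E|X|\le K/2+80\delta K+\varepsilon|P|\le K$.

Take expectations in Eq. (6). After adding the errors in Eqs. (7) and (8), all terms on the right are nonnegative, and their sum is at most $4\delta K=o(TK)$. This proves item 2, and Markov's inequality proves items 3 and 4. It also gives $\sum_j\mathbb E(\rho_j-\frac12)^2=o(K)$.

Since $\rho+(\rho-\frac12)^2\ge\frac14$, Eq. (3) with $h=1$ yields $|P|/4\le\mathbb E|X|+o(K)$. Thus $|P|\le5K$. The rest of item 1 follows from $\mathbb E\Delta\ge-\delta$, because $e^{-s}>1/2$ and $e^{-s}(e^s-1-s)>0.0012$. ∎

For the next two lemmas, given $Y\subseteq P$, put $U_i=G_i\cap G_Y$ and $U_I=\sum_{i\in I}U_i$. Then
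$$Q_{ij}(Y)=\ell(U_i\mid G_{Y-j}),\qquad\ell(G_Y\mid U_O)\le\sigma(Y).\tag{9}$$
The equality follows from $f(i\mid Y)=\ell(G_i)-\ell(U_i)$. The inequality follows from $K\le\ell(G_O)\le\ell(U_O)+\sum_if(i\mid Y)$.

The next lemma shows that the effects $Q_{ij}$ of single removals nearly add up.

**Lemma 3.** *There are set functions $d_i\ge0$ with $\sum_i\langle d_i\rangle\le6\langle\sigma\rangle$ such that, for all $I\subseteq O$ and $J,Y\subseteq P$,*
$$f(I\mid Y\setminus J)\ge\sum_{i\in I}\Bigl(f(i\mid Y)-d_i(Y)+\sum_{j\in J}Q_{ij}(Y)\Bigr).$$

**Proof of Lemma 3.** Fix $Y$. We may assume $J\subseteq Y$, since $Q_{ij}=0$ for $j\notin Y$. Let $\pi_j:G_Y\to G_Y/G_{Y-j}$ be the quotient map, and let $\pi_J=(\pi_j)_{j\in J}$. Then $Q_{ij}=\ell(\pi_jU_i)$. Define the nonnegative numbers
$$d_i'=f(i\mid Y)-f(i\mid Y\cup\{i'\in O:i'<i\}),\qquad d_i''=\sum_{j\in Y}Q_{ij}-\ell(\pi_YU_i),$$
$$e_{ij}=Q_{ij}-\ell\Bigl(\pi_jU_i\Bigm|\sum_{i'<i}\pi_jU_{i'}\Bigr),\qquad d_i=d_i'+d_i''+\sum_{j\in Y}e_{ij}.$$

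Since $U_I\subseteq G_I\cap G_Y$ and $\pi_J$ vanishes on $G_{Y\setminus J}$, the chain rule gives
$$f(I\mid Y\setminus J)\ge\ell(\pi_JU_I)+f(I\mid Y)\ge\ell(\pi_JU_I)+\sum_{i\in I}\bigl(f(i\mid Y)-d_i'\bigr).$$

To bound $\ell(\pi_JU_I)$, consider the homomorphism
$$\bigoplus_{i\in I,\,j\in J}\pi_jU_i\longrightarrow\bigoplus_{j\in J}G_Y/G_{Y-j}$$
that sums over $i$. The value of $\ell$ on its kernel is
$$\sum_{j\in J}\Bigl(\sum_{i\in I}Q_{ij}-\ell(\pi_jU_I)\Bigr)\le\sum_{i\in I,\,j\in J}e_{ij}.$$
It maps the subgroup $\bigoplus_{i\in I}\pi_JU_i$ onto $\pi_JU_I$. Moreover, $\ell(\pi_JU_i)\ge\sum_{j\in J}Q_{ij}-d_i''$, because dropping coordinate $j$ loses at most $Q_{ij}$. These bounds prove the inequality of the lemma.

We now sum the errors. First, $\sum_id_i'=\sum_if(i\mid Y)-f(O\mid Y)\le\sigma(Y)$. The map $\pi_Y$ is surjective, because $G_j$ maps onto factor $j$ and to zero in the other factors. Hence Eq. (9) gives $\ell(\pi_YU_O)\ge\sum_{j\in Y}f(j\mid Y-j)-\sigma(Y)$. Each of $\sum_id_i''$ and $\sum_{ij}e_{ij}$ is at most
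$$\sum_{ij}Q_{ij}-\ell(\pi_YU_O)\le\sigma(Y)+\sum_{j\in Y}\bigl(\sigma(Y-j)-\sigma(Y)\bigr).$$
Put $\beta(t)=\mathbb E_t\sigma(X_t)\ge0$. Equation (1) and integration by parts give
$$\sum_i\langle d_i\rangle\le\int_0^1e^{st}(3\beta-2t\beta')\,dt=-2e^s\beta(1)+\int_0^1e^{st}(5+2st)\beta\,dt\le6\langle\sigma\rangle.\qquad∎$$

The following lemma is the only one that uses the number of generators. It places a constant fraction of the interactions on a sparse pattern that does not depend on $X$.

**Lemma 4.** *Under (A), there is a nonnegative matrix $(b_{ij})$, each of whose columns has at most $p$ nonzero entries and sum at most $2$, such that*
$$\mathbb E\sum_{i,j}\min\{b_{ij},\langle Q_{ij}\rangle(X)\}\ge K/5000.$$

**Proof of Lemma 4.** For a subgroup $Z$, put
$$W_{ij}=G_i\cap(G_j+Z),\qquad u_j(Z)=\ell\Bigl(G_j\Bigm|Z+\sum_iW_{ij}\Bigr)\le2.$$
The value $u_j(Z)$ is nonincreasing in $Z$.

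*Choice of $Z$.* If $j\in Y$ and $Z=G_{Y-j}$, then $W_{ij}=U_i$. The chain rule and Eq. (9) therefore give $\sum_{j\in Y}u_j(G_{Y-j})\le\ell(G_Y\mid U_O)\le\sigma(Y)$. It follows that
$$t\,\mathbb E_t\sum_{j\in X}u_j(G_{X_t})\le\mathbb E_t\sum_{j\in X_t}u_j(G_{X_t-j})\le\mathbb E_t\sigma(X_t).$$

Let $M=\lceil T^{-1/6}\rceil$. By Lemma 2, some $t\in[M^{-2},2M^{-2}]$ has $\mathbb E\sigma(X_t)\le M^2TK$. Draw $M$ independent samples of $(X,X_t)$, and let $Z$ be the sum of their groups $G_{X_t}$. Then $\mathbb E\ell(Z)\le2Mt|P|\le20K/M$.

Write $x_j=\Pr(j\in X)$. Separating the columns that lie in none of the $M$ sampled sets $X$, we obtain
$$\mathbb E\sum_jx_ju_j(Z)\le2\sum_jx_j(1-x_j)^M+M^5TK\le10K/M+M^5TK.$$
We can thus fix a subgroup $Z$ with
$$\ell(Z)+\sum_jx_ju_j(Z)=o(K).\tag{10}$$

*The sparse pattern.* Apply the basis property in $(G_j+Z)/Z$. For each $j$, we can replace all but $p$ of the groups $W_{ij}$ by $0$ without changing $Z+\sum_iW_{ij}$. After doing so, set
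$$b_{ij}=\ell\Bigl(W_{ij}\Bigm|Z+\sum_{i'<i}W_{i'j}\Bigr).$$
Column $j$ has at most $p$ nonzero entries, and its sum is at most $\ell(G_j\mid Z)\le2$.

*Comparison with $Q$.* Fix $Y\subseteq P$. For $j\in Y$, let
$$B_j=Z+G_{Y-j},\qquad V_{ij}=\sum_{k\in Y,\,k<j}W_{ik},\qquad v_{ij}=\ell(W_{ij}\mid G_Y+V_{ij}).$$
Since $V_{ij}\subseteq G_i\cap B_j$, the modular law gives
$$W_{ij}\cap(G_Y+V_{ij})\subseteq U_i+V_{ij}\subseteq U_i+B_j.$$
Hence $\ell(W_{ij}\mid B_j)\le\ell(U_i\mid B_j)+v_{ij}\le Q_{ij}(Y)+v_{ij}$. The chain rule over $i$ now yields
$$\ell(G_j\mid B_j)\le u_j(Z)+\sum_i\min\{b_{ij},Q_{ij}(Y)\}+\sum_iv_{ij}.$$

The errors $v_{ij}$ telescope over $j$:
$$\sum_{j\in Y}v_{ij}\le\ell\bigl(G_i\cap(G_Y+Z)\mid G_Y\bigr)=f(i\mid Y)-\ell(G_i\mid G_Y+Z).$$
Since $\sum_i\ell(G_i\mid G_Y+Z)\ge K-f(Y)-\ell(Z)$, their total is at most $\sigma(Y)+\ell(Z)$. Therefore
$$\sum_{ij}\min\{b_{ij},Q_{ij}(Y)\}\ge\sum_{j\in Y}\ell(G_j\mid B_j)-\sum_{j\in Y}u_j(Z)-\sigma(Y)-\ell(Z).$$

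Take $Y=X_t$, and average over $X\sim\mu$ and uniform $t\in[0,1]$. The left side is at most the quantity in the lemma. The last three terms contribute $o(K)$, by Eq. (10) and Lemma 2. For the remaining term, put $F_Z(t)=\mathbb E_t\ell(G_{X_t}\mid Z)$. By Eq. (1), it contributes
$$\mathbb E\int_0^1tF_Z'\,dt\ge\tfrac14\mathbb E\bigl[F_Z(1)-F_Z(\tfrac14)\bigr]\ge\tfrac14\mathbb E\bigl[f(X)-\ell(Z)-|X|/2\bigr]\ge\frac K{4000}-o(K).\qquad∎$$

**Lemma 5.** *Under (A), we can discard $o(K)$ rows and columns of $\bar{\mathbf Q}$ so that the remaining matrix has row and column sums at most $3$, has entries at most $4T$, and satisfies*
$$\bar{\mathbf Q}(I,J)\le8\sqrt{T|I||J|}\qquad\text{whenever }|I|,|J|\le p^3.$$

**Proof of Lemma 5.** Discard the exceptions in item 3 of Lemma 2. Lemmas 2 and 3 give $\sum_i\mathbb E\langle d_i\rangle=o(TK)$, so we may also discard the $o(K)$ rows with $\mathbb E\langle d_i\rangle>T$.

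Row sums are bounded by Eq. (5). For columns, combine Lemma 3 for $I=O$ with $f(O\mid Y\setminus J)\le\sum_if(i\mid Y)+2|J|$. This gives $\bar{\mathbf Q}(O,J)\le2e^s|J|+o(K)$ for all $J$. Thus only $o(K)$ columns have sum above $3$, and we discard them.

The score of swapping a remaining row $i$ for a remaining column $j$ is
$$\mathbb EH_i+\bar Q_{ij}-\mathbb E[\mathbf 1_{j\in X}H_j]-T\le\varepsilon.$$
Hence $\bar Q_{ij}\le4T$.

Now let $I$ and $J$ be nonempty. If $|J|<T|I|$ or $|J|>|I|/T$, the column or row sums give the claim. Otherwise, let $\alpha=\sqrt{T|I|/|J|}\in[T,1]$, and consider swapping $I$ for the random subset $J_\alpha$.

For the insertion of $I$, apply Lemma 3 to $I_t$, $J_\alpha$, and $X_t$. Each $i\in I$ lies in $I_t$ with probability $t$, which cancels the factor $1/t$ in $g$. We get
$$g((X\setminus J_\alpha)\cup I)-g(X\setminus J_\alpha)\ge\sum_{i\in I}\Bigl(H_i-\langle d_i\rangle+\sum_{j\in J_\alpha}\langle Q_{ij}\rangle\Bigr),$$
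where the right side is evaluated at $X$. Its expectation is at least $\alpha\bar{\mathbf Q}(I,J)-2T|I|$.

For the removal, submodularity gives $g(X)-g(X\setminus J_\alpha)\le\sum_{j\in J_\alpha\cap X}H_j(X\setminus J_\alpha)$. The function $m(t)=\mathbb E_tf(j\mid X_t-j)$ is nonincreasing with values in $[0,2]$. Given $X$ and $j\in J_\alpha$, the other elements survive independently with probability at least $1-\alpha$. So the conditional mean of $H_j(X\setminus J_\alpha)-H_j(X)$ is at most
$$e^s\int_0^1\bigl(m((1-\alpha)t)-m(t)\bigr)\,dt\le2e^s\alpha\le3\alpha.$$
The expected removal cost is therefore at most $\alpha|J|(T+3\alpha)\le4\alpha^2|J|$.

Every swap has score at most $\varepsilon\le T$. Hence $\alpha\bar{\mathbf Q}(I,J)\le4T|I|+4\alpha^2|J|$, which is the claim. ∎

**Proof of Theorem 2.** We first assume (A) and derive a contradiction. Let $h_i(X)$ be $H_i(X)$ clipped to $[-T,2T]$. On the rows and columns kept by Lemma 5, define
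$$A_{ij}=\mathbb E\bigl[(h_i(X-j)-h_i(X))(\mathbf 1_{j\in X}-\rho_j)\bigr].$$
The first factor vanishes unless $j\in X$. So the integrand is nonnegative, and $0\le A_{ij}\le\bar Q_{ij}$ by Eq. (5).

*The $1$-norm is small.* By Eq. (3), $A_{ij}$ is within $2T\varepsilon$ of $-\mathbb E[h_i(X)(\mathbf 1_{j\in X}-\rho_j)]$. The latter matrix is an average of rank-one matrices, each of norm at most $2T\sqrt{K\cdot5K}$. Thus
$$\|\mathbf A\|_1\le2\sqrt5\,TK+10T\varepsilon K^2\le5TK.\tag{11}$$

*The $2$-norm is large.* Let $a_{ij}(X)=\min\{b_{ij},\langle Q_{ij}\rangle(X)\}$. For every $X$, its row sums are at most $3$ and its column sums are at most $2$. Its expected total is at least $K/5000$ by Lemma 4. We remove two kinds of terms.

- Discarded rows and columns, and outcomes with $|H_i|>T$ or $\rho_j>3/4$, account for $o(K)$ by Lemmas 2 and 5.
- At most $10K/(10^6T)$ remaining pairs have $b_{ij}>10^6T$. Each accounts for at most $\bar Q_{ij}\le4T$.

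An expected total of at least $K/10^4$ remains. Each remaining nonzero term has $j\in X$, $1-\rho_j\ge1/4$, and
$$h_i(X-j)-h_i(X)\ge\min\{T,\langle Q_{ij}\rangle(X)\}\ge10^{-6}a_{ij}(X).$$
So the entries of $\mathbf A$ in the at most $5pK$ positions with $b_{ij}>0$ sum to $\Omega(K)$. By the Cauchy–Schwarz inequality, there is an absolute constant $c_1>0$ with
$$\|\mathbf A\|_2^2\ge c_1K/p.\tag{12}$$

*The $4$-norm is small.* Obtain $\mathbf B$ from $\mathbf A$ by setting entries below $p^{-4/3}$ to zero. This removes at most $3Kp^{-4/3}$ from the sum of squares, so $\|\mathbf B\|_2^2\ge\frac12\|\mathbf A\|_2^2$. Each row and column of $\mathbf B$ has at most $3p^{4/3}$ nonzero entries.

Let $\mathbf z$ be a column of $\mathbf B$, and let $\mathbf w=\mathbf B^\top\mathbf z$. Both vectors are nonnegative and have at most $p^3$ nonzero entries. Sort the entries of $\mathbf z$ as $z_1\ge z_2\ge\cdots$. Then $\mathbf z=\sum_k(z_k-z_{k+1})\mathbf 1_{I_k}$ with $|I_k|=k$, and
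$$\sum_k(z_k-z_{k+1})\sqrt k\le\sum_{k\le p^3}\frac{z_k}{\sqrt k}\le\|\mathbf z\|\sqrt{1+3\ln p}.$$
Decompose $\mathbf w$ in the same way and apply Lemma 5 to each pair of level sets. This gives
$$\|\mathbf w\|^2=\mathbf z^\top\mathbf B\mathbf w\le\lambda\|\mathbf z\|\|\mathbf w\|,\qquad\lambda=32\sqrt T\ln p.$$
Summing $\|\mathbf w\|^2\le\lambda^2\|\mathbf z\|^2$ over the columns yields
$$\|\mathbf B\|_4^4=\|\mathbf B^\top\mathbf B\|_2^2\le\lambda^2\|\mathbf A\|_2^2.\tag{13}$$

*The contradiction.* Hölder's inequality and Eq. (13) give
$$\tfrac12\|\mathbf A\|_2^2\le\operatorname{tr}(\mathbf A^\top\mathbf B)\le\|\mathbf A\|_{4/3}\|\mathbf B\|_4\le\bigl(\|\mathbf A\|_1\|\mathbf A\|_2\bigr)^{1/2}\bigl(\lambda\|\mathbf A\|_2\bigr)^{1/2}.$$
Thus $\|\mathbf A\|_2^2\le4\lambda\|\mathbf A\|_1$. Equations (11) and (12) imply
$$c_1/p\le640\,T^{3/2}\ln p=640\,\eta^{3/2}/p,$$
which is false for small $\eta$.

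We can therefore fix $\eta$ and $p_0$ so that (A) fails for all $p\ge p_0$. By Lemma 1, Algorithm 1 then returns a successful set with probability at least $0.99-e^{-10}>0.9$.

*Reduction to the normalized problem.* For $p<p_0$, regard $\phi$ as $p_0$-generated and decrease $c$. For $K<100$, use exhaustive search. We may also assume $\mathrm{OPT}>0$.

The greedy value determines $\mathrm{OPT}$ within a factor of $2$. By trying $O(1/\delta)$ values and keeping the best output, we may assume that we know $V\in[(1-\delta/10)\mathrm{OPT},\mathrm{OPT}]$. Put $\mathrm{gap}(S)=V-\phi(S)$. If the gap ever becomes nonpositive, we are done. Otherwise, each greedy step multiplies it by at most $1-1/K$.

Run the greedy algorithm while its next gain exceeds $2\,\mathrm{gap}/K$, for at most $\lfloor K/2\rfloor$ steps. If all these steps are taken, finishing greedily leaves a gap of at most $e^{-1.4}V$.

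Otherwise, the run stops at a set $B$ with $|B|<K/2$, and $f=K\phi(\cdot\mid B)/\mathrm{gap}(B)$ is normalized. Apply Algorithm 1 to $f$. A successful set $X$ satisfies
$$\mathrm{gap}(B\cup X)\le(e^{-|X|/K}-\delta)\,\mathrm{gap}(B)\le(1-\delta)e^{-(|B|+|X|)/K}V.$$
Then take $K-|B|-|X|$ further greedy steps.

In both cases, the final gap is at most $(1-\delta)V/e$. Hence $\phi(S)\ge(1-1/e+\delta/4)\mathrm{OPT}$, where $\delta=\eta^2(p\ln p)^{-2/3}$. The statement for PWC follows from Theorem 1, since an evaluation of $\phi$ is a transportation problem. ∎

### 3.5 Greedy and exact algorithms

We now show that no analysis of the greedy algorithm can match Theorem 2.

**Theorem 3.** *For all coprime $p\ge q$, the worst-case ratio of the greedy algorithm, with arbitrary tie-breaking, on PWC instances with $N_{\rm app}/N_{\rm dev}=p/q$ is exactly $1-(1-1/p)^p$.*

The proof uses an exchange lemma and an embedding lemma.

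**Lemma 6.** *Let $B$ and $O\ne\emptyset$ be disjoint sets of candidates, and let $j\notin B$. Some $I\subseteq O$ with $|I|=\min\{p,|O|\}$ satisfies*
$$\phi(O\mid B)\le\phi(I\mid B)+\phi(O\setminus I\mid B+j).$$

**Proof of Lemma 6.** If $j\in O$, any such $I$ containing $j$ works by submodularity. Otherwise, take optimal matchings for $B+j$ and $B\cup O$. Their symmetric difference consists of cycles and of paths whose ends are slots. Every used slot of $j$ or $O$ is such an end.

At most $p$ paths start at slots of $j$. Choose $I$ to contain every member of $O$ at which one of them ends. Exchange the two matchings along all paths with an end in a slot of $j$ or $I$. The results are feasible for $B\cup I$ and $(B+j)\cup(O\setminus I)$, and their total cost is unchanged. This gives the inequality. ∎

**Lemma 7.** *For all coprime $p\ge q$, every coverage function with rational nonnegative weights and sets of size at most $p$ is the objective of a PWC instance with size ratio $p/q$. The instance can be built in time polynomial in $p$ and the input size.*

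**Proof of Lemma 7.** Choose $1\le a\le p$ and $0\le b<q$ with $qa=pb+1$. Create one candidate for each set. For each element $e$ of weight $w_e$, create $p$ application points, of which $a$ are marked, and $q$ development points, of which $b$ are marked.

A marked application point of $e$ has cost $0$ to the marked development points of $e$ and to the candidates containing $e$. Its other costs are $w_e$. Unmarked application points have cost $0$ everywhere.

The $pb+1$ marked units of $e$ cost at least $w_e$ if $e$ is uncovered. These bounds are attained simultaneously. Send $pb$ of the units to the marked slots of $e$, and send the last one to a selected set containing $e$ if there is one. No candidate receives more than $p$ units, and the unused development slots can hold all remaining units. Hence $\phi(S)$ is the covered weight.

To realize these costs in $\mathbb R^{N_{\rm app}}$, place application point $i$ at $w_e/4$ times the $i$th basis vector if it is marked for $e$, and at the origin otherwise. Give each other point the $i$th coordinate $+1$ if its cost from $i$ is zero, and $-1$ otherwise. The squared distances differ from the prescribed costs by constants depending only on $i$, which cancel in $\phi$. ∎

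**Proof of Theorem 3.** Continue the greedy algorithm beyond $K$ steps, with zero gains once the candidates are exhausted. Let $\Gamma(k)$ be its value after $k$ steps, interpolated linearly. Then $\Gamma$ is concave.

Start after step $k$ with the unselected members of an optimal set, and apply Lemma 6 to the successive greedy choices. Each application removes $p$ members, or all that remain, and charges each of them at most the current greedy gain. Therefore
$$p\,\Gamma(k+K/p)\ge\mathrm{OPT}+(p-1)\Gamma(k).$$
Between consecutive integers, the left side is concave and the right side is linear, so this holds for all real $k\ge0$. Iterating at $k=0,K/p,\dots,(p-1)K/p$ gives $\mathrm{OPT}-\Gamma(K)\le(1-1/p)^p\,\mathrm{OPT}$.

For tightness when $p\ge2$, apply Lemma 7 to a $p\times p$ grid with $K=p$. A cell in column $k<p$ has weight $(1-1/p)^{k-1}/p$, and a cell in column $p$ has weight $(1-1/p)^{p-1}$. The sets are the rows and the first $p-1$ columns. The rows cover the total weight $p$. The greedy algorithm may take the $p-1$ columns and then one row, leaving weight $p(1-1/p)^p$ uncovered. ∎

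Finally, we determine when exact optimization is possible.

**Proposition 1.** *PWC is solvable in polynomial time if $p\le2$. It is NP-hard for every fixed ratio $p/q$ with $p\ge3$. When $p$ is unrestricted, it is NP-hard to approximate within any constant larger than $1-1/e$.*

**Proof of Proposition 1.** For $p=1$, Theorem 3 shows that the greedy algorithm is optimal.

For $p=2$, add $2K$ dummy units with zero cost to every slot, and join the two slots of each candidate by a zero-cost edge. In a perfect matching, the $D+2K$ units occupy all $D$ development slots and both slots of exactly $K$ candidates. Conversely, every assignment for a $K$-element selection extends to a perfect matching of the same cost. So minimum-cost perfect matching [19] solves PWC.

The hardness claims follow from Lemma 7 and two known results. Exact cover by $3$-element sets is NP-complete [20], and maximum coverage is NP-hard to approximate within any constant larger than $1-1/e$ [8]. ∎

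The case $p=1$ explains the agreement between the greedy and MILP solutions observed in [1] for $N_{\rm app}=N_{\rm dev}=30$. The driving-scene experiments there have $p=2$.

## 4 Related work

**Selection by optimal transport.** The closest work is [1], which proves submodularity through bipartite matching. SPOT [3], UniPROT [4], and regularized transport weights [5] establish submodularity for other transport objectives and apply the greedy guarantee. Our analysis additionally uses intersections of subgroups, which have no counterpart for a general submodular function.

**Ratios above $1-1/e$.** Badanidiyuru, Kleinberg, and Lee [6] proved the greedy bound $1-(1-1/p)^p$ for coverage by sets of size $p$. Theorem 3 follows their division of the run into $p$ phases, with Lemma 6 replacing their counting of set intersections. Greedy optimality for $p=1$ is also a known property of assignment valuations [21], and our argument for $p=2$ is a standard matching gadget.

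Bhore, Chan, and Manurangsi [7] improve on $1-1/e$ for geometric coverage. They run the greedy algorithm until its gains are small, find a good packing, and finish greedily. Our final reduction has a similar outline. Packing itself is limited to a fraction $(4+o(1))/p$ of the optimum for sets of size $p$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [14], and Algorithm 1 does not look for a packing. Other improvements assume that $K$ is a constant fraction of $N$ [15] or that a curvature is small [16]. Theorem 2 needs neither assumption.

**Algebraic representations.** Encoding matching costs by valuations of generic determinants is classical in the theory of valuated matroids [13]. Fink and Moci [12] relate valuated matroids to lengths of modules. Theorem 1 applies these ideas to PWC while tracking the number of generators. The class of $p$-generated functions also contains the dimension of a sum of subspaces of dimension at most $p$ over a prime field.

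**Local search.** Our potential is adapted from Filmus and Ward [9]. Swaps that insert many optimal elements at once appear in Berman's algorithm [17]. Gains from random fluctuations in bounded-degree problems go back at least to Shearer [18]. Using a distribution that is only locally stationary, without bounding a mixing time, is the framework of Liu et al. [10]. The passage from bounds on pairs of sets to a spectral bound is in the spirit of Bilu and Linial [11]. Our additions are the search over both the pool and its distribution, Lemmas 3 and 4, and the comparison of matrix norms that combines them.

## 5 Conclusion

We showed that the PWC objective is $p$-generated, and that every such function can be maximized under a cardinality constraint within $1-1/e+\Omega((p\ln p)^{-2/3})$. For PWC, this gain is polynomially larger than the exact worst-case gain of the greedy algorithm.

The main limitation is that Theorem 2 is not a practical method: its constant is small, and its running time is polynomial only for fixed $p$. We also do not claim that the exponent $2/3$ is optimal. In practice, when dataset sizes are chosen by subsampling, the choices $N_{\rm app}=N_{\rm dev}$ and $N_{\rm app}=2N_{\rm dev}$ allow the resulting instance to be solved exactly.

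## References

[1] K. Kawano, S. Koide, K. Otaki. Partial Wasserstein covering. arXiv:2106.00886, 2021.

[2] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 1978.

[3] K. Gurumoorthy, P. Jawanpuria, B. Mishra. SPOT: A framework for selection of prototypes using optimal transport. arXiv:2103.10159, 2021.

[4] P. Chanda et al. UniPROT: Uniform prototype selection via partial optimal transport with submodular guarantees. arXiv:2604.10952, 2026.

[5] A. Guo et al. Regularized transport weights: A principled approach for active domain adaptation. arXiv:2611.39072, 2026.

[6] A. Badanidiyuru, R. Kleinberg, H. Lee. Approximating low-dimensional coverage problems. *SoCG*, 2012.

[7] S. Bhore, T. Chan, P. Manurangsi. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160, 2026.

[8] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.

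[9] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

[10] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. arXiv:2405.20849, 2024.

[11] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.

[12] A. Fink, L. Moci. Matroids over a ring. arXiv:1209.6571, 2012.

[13] K. Murota. *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[14] M. Hajiaghayi, D. Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.

[15] Y. Filmus, R. Schwartz, A. Smal. Separating coverage and submodular: Maximization subject to a cardinality constraint. arXiv:2411.05553, 2024.

[16] T. Soma, Y. Yoshida. A new approximation guarantee for monotone submodular function maximization via discrete convexity. arXiv:1709.02910, 2017.

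[17] P. Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. *SWAT*, 2000.

[18] J. Shearer. A note on bipartite subgraphs of triangle-free graphs. *Random Structures & Algorithms*, 1992.

[19] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards*, 1965.

[20] M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.

[21] R. Paes Leme. Gross substitutability: An algorithmic survey. *Games and Economic Behavior*, 2017.
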